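# Minimax Rates for Pointwise Treatment Effects with Rough Nuisances under Federated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a treatment effect at a point can be estimated when $m$ servers hold $n$ observational records each and all communication must be $(\epsilon,\eta)$-differentially private. Treatment and outcome are binary, overlap is fixed, and the covariate has an unknown density on $[0,1]^d$ between $1/2$ and $3/2$. The propensity and control regression have Hölder orders $\alpha,\beta\le1$, and the contrast has order $\gamma\ge\alpha+\beta$. We assume $0<\epsilon\le1$ and $0\le\eta\le\epsilon^2/(mn)^2$.

Three explicit scales govern the problem: a regression scale $r_{\rm lin}$, a scale $r_{\rm in}$ for pairs of records on one server, and a scale $r_{\rm cr}$ for pairs on different servers. If $n\ge2$ and the servers share only the contrast, the minimax absolute error and the minimax expected length of honest 90% intervals have order
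$$\min\{1,\max(r_{\rm lin},r_{\rm in})\}.$$
If the servers sample one population whose density is Hölder of order $\max(\alpha,\beta)$, both have order
$$\min\{1,\max(r_{\rm lin},\min(r_{\rm in},r_{\rm cr}))\}$$
for all $m,n\ge1$. The lower bounds allow any finite amount of interaction. Purely private protocols attain them in one and two rounds respectively, without logarithmic loss. For one population with a merely measurable density and $n\ge2$, we obtain the rate when the two expressions agree. This includes $m\epsilon^2\le1$, and hence central privacy.

## 1 Introduction

This paper gives matching finite-sample orders for private pointwise treatment-effect estimation without a trusted curator. Its starting point is the source paper [S], in which one curator holds all $n$ records. For a scalar covariate, nuisance smoothness $1/10$ and a Lipschitz contrast, [S, Theorems 2–3] shows that the optimal error and honest interval length under pure privacy have order
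$$\min\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\}.\tag{1}$$

That rate is attained by comparing records with nearly equal covariates, so that the rough nuisance functions cancel. When records are divided among hospitals or devices, most such pairs are split between two holders. The question is how much of their information private communication can recover.

We consider $m$ servers with $n$ records each. Central privacy is the case $m=1$, and local privacy is the case $n=1$. The model keeps the binary records, overlap and density bounds of [S]. It allows any dimension $d$, nuisance orders $\alpha,\beta\in(0,1]$ and contrast order $\gamma\ge\alpha+\beta$. Put $G=d/\gamma$ and $B=d/(\alpha+\beta)$, and define
$$
\begin{aligned}
r_{\rm lin}&=\max\Big\{(mn)^{-\frac1{2+G}},\ (mn^2\epsilon^2)^{-\frac1{2+2G}}\Big\},\\
r_{\rm in}&=\max\Big\{(mn^2)^{-\frac1{2+G+B}},\ (mn^4\epsilon^2)^{-\frac1{2+2G+2B}}\Big\},\\
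r_{\rm cr}&=\max\Big\{(m^2n^2)^{-\frac1{2+G+B}},\ (m^2n^3\epsilon^2)^{-\frac1{2+G+2B}},\ (m^2n^4\epsilon^4)^{-\frac1{2+2G+2B}}\Big\}.
\end{aligned}
$$
The two benchmarks are
$$r_{\rm sep}=\min\{1,\max(r_{\rm lin},r_{\rm in})\},\qquad r_{\rm com}=\min\{1,\max(r_{\rm lin},\min(r_{\rm in},r_{\rm cr}))\}.$$

Let $0<\epsilon\le1$ and $0\le\eta\le\epsilon^2/(mn)^2$. Theorems 2 and 3 show that $r_{\rm sep}$ is the optimal order when $n\ge2$ and each server has its own nuisance functions and measurable density. At $m=1$ this contains the result (1) on the full class of [S]. They also show that $r_{\rm com}$ is the optimal order when the servers share one law whose unknown density is Hölder of order $\alpha\vee\beta$.

Two protocols attain these orders. In the first, each server releases pair statistics of its own records. In the second, half of the servers release noisy Haar coefficients, and the other half use clipped versions of them as weights. This estimates the contribution of pairs whose members are never held together.

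The converse joins two mixtures of models by a path whose derivative is an exact sum over pairs of records. Privacy directly limits the contribution of pairs on one server. A conditional variance inequality limits the contribution of pairs on different servers, however often the servers speak. These two limits correspond to the two protocols.

The consequences are visible at the smoothness of [S]. Take $\epsilon=1$, $N=mn$ records, and one population with a $1/10$-Hölder density. The optimal error is $N^{-1/4}$ for one server, $N^{-1/5}$ for $N^{2/5}$ servers, $N^{-1/6}$ for $N^{5/6}$ servers, and $N^{-1/7}$ under local privacy.

Sections 2 and 3 cover related work and the model. Section 4 gives the protocols, Section 5 the matching orders, and Section 6 the limitations. The appendices contain the proofs.

## 2 Related work

The closest result is [S]. We take from it the count-weighted pair statistic with its sensitivity and variance argument, the overlapping cosine frame, and the reduction from intervals to testing. Its lower bound uses couplings over graph components and concerns a single purely private release. We use a different comparison because the information from many servers must be added in squares. We know of no earlier matching bounds for this problem with several servers.

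Without privacy, Kennedy et al. (2024) obtained the low-smoothness rate $N^{-2/(2+G+B)}$, with attainment under conditions on design estimation. As in their work and Robins et al. (2009), our hypotheses share the larger nuisance perturbation. Hou and Li (2026) prove that rate under uniform design. They also find the exponent under rough design, which can be smaller when a nuisance order exceeds one. Liu and Neykov (2026) treat global losses. Niu et al. (2022) and Schröder et al. (2025) develop private treatment-effect learners.

Cai et al. (2024a) study federated private regression, where rates of the form $r_{\rm lin}$ arise. Cai et al. (2024b) find federated testing rates in Gaussian white noise, for one-shot protocols and up to logarithms. The competition between combining local statistics and pooling noisy data already appears there. Our second protocol follows the two-round idea of Butucea et al. (2023) for locally private quadratic functionals. Here the clipping levels vary with resolution, which avoids a logarithmic loss.

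Acharya et al. (2022) bound sequentially interactive testing through two norms of an information matrix. The product $I(w)I(p)$ below is an analogue. Conditional independence given a public transcript is a standard tool (Braverman et al., 2016; Duchi and Rogers, 2019). Lemma 7 conditions two parties' coordinates in opposite orders. It is a variance counterpart of the information argument of Hadar et al. (2019) for interactive correlation estimation.

## 3 Observation model and decision criteria

Fix $d\ge1$, $\alpha,\beta\in(0,1]$, $\gamma\ge\alpha+\beta$ and $L>0$. All constants, including those in $\lesssim$ and $\asymp$, depend only on these parameters. Covariate distances use the maximum norm. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Throughout, $N=mn$ and $0<\epsilon\le1$.

### 3.1 Records and the statistical class

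A record is $O=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$. Let $f$ be the density of $X$, and write
$$e(x)=E[A\mid X=x],\qquad \mu_a(x)=E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .$$
The target is $\theta=\tau(x_0)$, where $x_0=(1/2,\dots,1/2)$ and continuous versions are used. Under consistency and conditional exchangeability, $\tau$ is the conditional average treatment effect.

**Definition 1 (Statistical classes).** The ball $\mathcal C^s(L)$ consists of functions whose partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The class $\mathcal P$ consists of laws with
$$\tfrac12\le f\le\tfrac32,\qquad \tfrac14\le e\le\tfrac34,\qquad e\in\mathcal C^\alpha(L),\quad \mu_0\in\mathcal C^\beta(L),\quad \tau\in\mathcal C^\gamma(L).$$
The subclass $\mathcal P^\circ$ also requires $f\in\mathcal C^{\alpha\vee\beta}(L)$.

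The observed laws of [S] form the class $\mathcal P$ with $d=\gamma=1$, $\alpha=\beta=1/10$ and $L=3$.

### 3.2 Federated experiments

Server $i$ holds a dataset $D_i$ of $n$ records with law $P_i$. All records are independent.

**Definition 2 (Three experiments).** In $\mathcal E_{\rm sep}$, the laws $P_1,\dots,P_m\in\mathcal P$ have the same contrast $\tau$. In $\mathcal E_{\rm com}$, they all equal one law in $\mathcal P$. In $\mathcal E^\circ_{\rm com}$, they all equal one law in $\mathcal P^\circ$.

Thus $\mathcal E^\circ_{\rm com}\subset\mathcal E_{\rm com}\subset\mathcal E_{\rm sep}$.

### 3.3 Private protocols and decision criteria

**Definition 3 (Private protocol).** A protocol has a public seed and a private seed for each server. The seeds are independent of each other and of the data. The transcript starts with the public seed. At each of finitely many steps, the current transcript selects a server. That server appends a measurable function of its data, its seed and the transcript. All spaces are standard Borel. The protocol is $(\epsilon,\eta)$-private if its full transcript $Z$ satisfies
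$$\Pr(Z\in E\mid D)\le e^\epsilon\Pr(Z\in E\mid D')+\eta$$
for all events $E$ and all pooled datasets $D,D'$ that differ in one record.

A server may speak repeatedly, and message lengths are unrestricted. For $m=1$ the definition covers every centrally private Markov kernel.

**Definition 4 (Decision criteria).** For an experiment $\mathcal E$, let
$$\mathcal R(\mathcal E)=\inf\sup_{\mathcal E}E|\hat T(Z)-\theta|,\qquad \mathcal H(\mathcal E)=\inf\sup_{\mathcal E}E\,\mathrm{Leb}(\hat{\mathcal I}(Z)).$$
The first infimum is over $(\epsilon,\eta)$-private protocols and estimators. The second is over such protocols and connected intervals that cover $\theta$ with probability at least $9/10$ throughout $\mathcal E$.

## 4 Private releases based on within-server and cross-server pairs

All three scales come from the function
$$I(u)=m\min\{nu,(nu\epsilon)^2\}.$$
It is the effective private sample size in a covariate set of volume $u$. It satisfies $cI(u)\le I(cu)\le c^2I(u)$ for $c\ge1$. For $0<r\le1$,
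$$
\begin{aligned}
r\ge r_{\rm lin}&\iff r^2I(r^G)\ge1,\\
r\ge r_{\rm in}&\iff r^2I(nr^{G+B})\ge1,\\
r\ge r_{\rm cr}&\iff r^2I(r^G)I(r^B)\ge1,
\end{aligned}\tag{2}
$$
and equalities correspond. Indeed, each expression on the right is a minimum of increasing powers of $r$. In the last line, one of the four products is redundant because $r^B\le r^G$.

The procedures take a target accuracy $r$. They use an integer $K$ and constants $r_0,C_0,C_1$, which are fixed in the appendices.

**Definition 5 (Public cells).** For $r\le r_0$, put $h=r^{1/\gamma}\le1/2$ and $k=\lceil\log_2r^{G-B}\rceil$. Divide the window $x_0+[0,h]^d$ into $K^d$ equal cubes $Q$, called blocks. Bisect each block $k$ times, cycling through the coordinates. A cell of depth $l$ has volume $p_l=2^{-l}(h/K)^d$ and diameter $\delta_l\asymp h2^{-l/d}$. Cells of depth $k$ are called finest. Write
$$w=p_0\asymp r^G,\qquad p=p_k\asymp r^B,\qquad \delta=\delta_k\asymp r^{1/(\alpha+\beta)}.$$

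For multi-indices $|\kappa|<\gamma$, let $z_\kappa(x)=((x-x_0)/h)^\kappa$ on the window and zero elsewhere. Define
$$R_\vartheta=Y-Az(X)^\top\vartheta,\qquad \mathcal F=\{1,Y,AY\}\cup\{Az_\kappa(X):|\kappa|<\gamma\},\qquad q=|\mathcal F|.$$
Members of $\mathcal F$ take values in $[0,1]$. Only records in the window are used, so we identify $Az_0$ with $A$. Both protocols estimate a weighted average of the within-cell covariances of $A$ and $R_\vartheta$. Each symbol $\mathrm{Lap}(b)$ denotes a fresh Laplace variable of scale $b$.

**Algorithm 1 (Within-server pairs, $n\ge2$).**

1. If server $i$ has $s\ge2$ records in a finest cell $C$, it computes, for $H\in\mathcal F$,
$$S_{i,C}(H)=\frac1{s-1}\sum_{t\ne t'}(A_t-A_{t'})H(O_t),$$
where the sum runs over those records. Otherwise $S_{i,C}(H)=0$.
2. For each block $Q$ and each $H\in\mathcal F$, it publishes $\sum_{C\subset Q}S_{i,C}(H)+\mathrm{Lap}(6q/\epsilon)$.
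3. Sum over servers, divide by $Nw\min\{1,np\}$, and extend linearly in $H$. Let $\hat\Psi_Q(\vartheta)$ be the value at $H=R_\vartheta$.

For a cell $C$ of depth $l<k$, let $\psi_C$ equal $1$ on one child, $-1$ on the other, and zero elsewhere. Put
$$\sigma_l=\frac{(k-l)^2}{\sqrt{I(p_l)}},\qquad \Theta_l=C_0\big\{2^{-l(\alpha\wedge\beta)/d}+(k-l)\sigma_l\big\},\qquad \Theta=\sum_{l<k}\Theta_l .$$

**Algorithm 2 (Cross-server pairs, $m\ge2$).** Let $N_1=\lfloor m/2\rfloor n$ and $N_2=N-N_1$. Sums over $t$ run over the speaking server's records.

1. Each of the first $\lfloor m/2\rfloor$ servers draws independent bits $\tilde F_t$ with means $F(O_t)$, for $F\in\mathcal F$. For each block $Q$ and each cell $C$ of depth $l<k$, it publishes
$$\sum_t\tilde F_t1_Q(X_t)+\mathrm{Lap}(6q/\epsilon),\qquad \sum_t\tilde F_t\psi_C(X_t)+\mathrm{Lap}\big(6q(k-l)^2/\epsilon\big).$$
2. Sum over these servers and divide by $N_1w$ and $N_1p_l$ respectively, obtaining $\hat u_Q(F)$ and $\hat\Delta_C(F)$. Let $T_C(F)$ be $\hat\Delta_C(F)$ clipped to $[-\Theta_l,\Theta_l]$. Set $W_F=\sum_CT_C(F)\psi_C$, so that $|W_F|\le\Theta$.
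3. For each block $Q$ and all $F,H\in\mathcal F$, each remaining server publishes
$$\sum_tH(O_t)1_Q(X_t)+\mathrm{Lap}(4q/\epsilon),\qquad \sum_tH(O_t)W_F(X_t)1_Q(X_t)+\mathrm{Lap}(4q^2\Theta/\epsilon).$$
Sum over these servers and divide by $N_2w$, obtaining $\hat u'_Q(H)$ and $\hat d_Q(F,H)$.
4. Set $\hat\Gamma_Q(F,H)=\hat u_Q(F)\hat u'_Q(H)+\hat d_Q(F,H)$ and extend bilinearly. Define
$$\hat\Psi_Q(\vartheta)=\hat\Gamma_Q(AR_\vartheta,1)-\begin{cases}\hat\Gamma_Q(A,R_\vartheta),&\alpha\le\beta,\\ \hat\Gamma_Q(R_\vartheta,A),&\alpha>\beta.\end{cases}$$

The last choice places the smoother nuisance in the second round. Its small Haar coefficients then damp the noise from the first round.

**Algorithm 3 (Estimate and interval).** If $r>r_0$, output $\hat T=0$. Otherwise let $\hat\vartheta$ be the minimum-norm minimizer of $\sum_Q\hat\Psi_Q(\vartheta)^2$, and let $\hat T$ be its constant coordinate clipped to $[-1,1]$. In both cases, output
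$$\hat{\mathcal I}=[-1,1]\cap[\hat T-10C_1r,\ \hat T+10C_1r].$$

**Theorem 1 (Uniform private upper bounds).** Consider either of the following settings:

- **(Within servers.)** Algorithm 1 in $\mathcal E_{\rm sep}$, with $n\ge2$ and $r=r_{\rm sep}$.
- **(Across servers.)** Algorithm 2 in $\mathcal E^\circ_{\rm com}$, with $m\ge2$ and $r=\min\{1,\max(r_{\rm lin},r_{\rm cr})\}$.

The protocol is $(\epsilon,0)$-private on all datasets, and each server speaks at most once. Uniformly over the experiment, the outputs of Algorithm 3 satisfy
$$E|\hat T-\theta|\le C_1r,\qquad \Pr(\theta\in\hat{\mathcal I})\ge\tfrac9{10},\qquad \mathrm{Leb}(\hat{\mathcal I})\le20C_1r .$$

## 5 Optimal estimation and honest confidence intervals

**Theorem 2 (Matched federated risk).** Let $\alpha,\beta\in(0,1]$, $\gamma\ge\alpha+\beta$, $m,n\ge1$, $0<\epsilon\le1$ and $0\le\eta\le\epsilon^2/(mn)^2$.

- **(a) Separate nuisances, measurable densities.** If $n\ge2$, then $\mathcal R(\mathcal E_{\rm sep})\asymp r_{\rm sep}$.
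- **(b) One population, Hölder density.** For all $m,n$, $\mathcal R(\mathcal E^\circ_{\rm com})\asymp r_{\rm com}$.
- **(c) One population, measurable density.** If $n\ge2$, then $r_{\rm com}\lesssim\mathcal R(\mathcal E_{\rm com})\lesssim r_{\rm sep}$. The two benchmarks are equal whenever $m\epsilon^2\le1$.

The lower bounds hold even if the covariate is known to be uniform.

**Theorem 3 (Matched honest interval length).** Under the same assumptions, all conclusions of Theorem 2 hold with $\mathcal H$ in place of $\mathcal R$.

The formulas have a direct reading through (2). Accuracy $r$ requires a window of volume $w\asymp r^G$ and pairs inside cells of volume $p\asymp r^B$. The window supplies information $I(w)$. Pairs on one server supply $I(nwp)$, and pairs on different servers supply $I(w)I(p)$. The window and at least one usable kind of pair must each supply information of order $r^{-2}$.

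**Proposition 1 (Benchmark regimes and consistency).**

1. If $m\epsilon^2\le1$, then $r_{\rm sep}=r_{\rm com}$. For $m=1$ and $(G,B)=(1,5)$, both equal (1).
2. If $n=1$, then $r_{\rm com}=\min\{1,\max\{(m\epsilon^2)^{-1/(2+2G)},(m\epsilon^2)^{-1/(1+G+B)}\}\}$.
3. Along any sequence of $(m,n,\epsilon)$, each benchmark tends to zero if and only if $mn^2\epsilon^2\to\infty$.
4. For $(G,B)=(1,5)$, $\epsilon=1$ and $m=N^x$, the benchmarks are as follows.

| Range of $x$ | $r_{\rm com}$ | $r_{\rm sep}$ |
|---|---|---|
| $0\le x\le2/5$ | $N^{-(2-x)/8}$ | $N^{-(2-x)/8}$ |
| $2/5\le x\le5/6$ | $N^{-(3-x)/13}$ | $N^{-(4-3x)/14}$ |
| $5/6\le x\le1$ | $N^{-(2-x)/7}$ | $N^{-(4-3x)/14}$ |

## 6 Discussion and limitations

In the table, every polynomial number of servers has a polynomial cost. By comparison, the regression scale $r_{\rm lin}$ stays at $N^{-1/3}$ until $m=N^{2/3}$. The cost of federation therefore comes from nuisance adjustment. Pairs on different servers start to improve the rate at $m=N^{2/5}$. When each server holds a bounded number of records, they double the exponent.

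The restriction $\gamma\ge\alpha+\beta$ loses nothing in $\mathcal E^\circ_{\rm com}$. If it fails, decrease $\alpha$ and $\beta$ until their sum is $\gamma$. This enlarges the class and gives $B=G$, for which (2) yields $r_{\rm com}=\min\{1,r_{\rm lin}\}$. The direct family in Appendix B has constant nuisances, so it gives the same lower bound in the original class.

### 6.1 Limitations and future work

We do not determine the rate for one population with a merely measurable density when $r_{\rm com}\ll r_{\rm sep}$. Algorithm 2 needs density smoothness to damp its first-round noise, and we do not know whether the rate changes without it.

The results assume equal server sizes and budgets, known smoothness, and nuisance orders at most one. We do not prove that a second round is necessary. Unlike those in [S], our constants are not evaluated numerically. Secure aggregation and shuffling lie outside Definition 3.

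# Appendices

## A Upper-bound proofs

Throughout this appendix $r\le r_0$. Let $\vartheta^*_\kappa=h^{|\kappa|}\partial^\kappa\tau(x_0)/\kappa!$. Then $\vartheta^*_0=\theta$ and $|\vartheta^*_\kappa|\lesssim h^{|\kappa|}$. Taylor's theorem gives $|\tau-z^\top\vartheta^*|\lesssim h^\gamma=r$ on the window.

### A.1 The population equation

**Lemma 1 (Population equation and inversion).** In $\mathcal E_{\rm sep}$, take weights $\omega_{i,C}\asymp1$ and define
$$\Psi_Q(\vartheta)=\frac1{m2^k}\sum_{i=1}^m\ \sum_{C\subset Q\text{ finest}}\omega_{i,C}\operatorname{Cov}_{P_i}(A,R_\vartheta\mid X\in C).$$
Write the vector over blocks as $\Psi(\vartheta)=\Psi(0)-M\vartheta$. If $K$ is a large enough constant, then $\|\Psi(\vartheta^*)\|\lesssim r$ and $\|Mv\|\ge c_1\|v\|$ for all $v$, where $c_1>0$ is a constant.

Suppose also that a random map $\hat\Psi(\vartheta)=\hat\Psi(0)-\hat M\vartheta$ satisfies
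$$E\|\hat\Psi(\vartheta^*)-\Psi(\vartheta^*)\|\lesssim r,\qquad \Pr(\|\hat M-M\|>c_1/2)\lesssim r.\tag{3}$$
Then Algorithm 3 has $E|\hat T-\theta|\lesssim r$.

*Proof.* A subscript $C$ denotes conditioning on $X\in C$ under $P_i$. Since $E[R_{\vartheta^*}\mid X,A]=\mu_0(X)+O(r)$,
$$\operatorname{Cov}_C(A,R_{\vartheta^*})=\operatorname{Cov}_C(e(X),\mu_0(X))+O(r)=O(\delta^{\alpha+\beta}+r)=O(r).$$
This proves the first bound. Next,
$$\operatorname{Cov}_C(A,Az(X)^\top v)=(1-E_Ce(X))\,E_C[e(X)z(X)^\top v].$$
Norms on polynomials of bounded degree are equivalent. After rescaling the window to the unit cube, the supremum of $|z^\top v|$ is therefore $\asymp\|v\|$, and its gradient is $\lesssim\|v\|$. For large $K$, the polynomial has constant sign and magnitude $\gtrsim\|v\|$ on a block whose closure contains a maximizer of its absolute value. Overlap gives $|(Mv)_Q|\gtrsim\|v\|$ for that block.

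On the event $\|\hat M-M\|\le c_1/2$,
$$\tfrac{c_1}2\|\hat\vartheta-\vartheta^*\|\le\|\hat\Psi(\hat\vartheta)-\hat\Psi(\vartheta^*)\|\le2\|\hat\Psi(\vartheta^*)\|.$$
Clipping does not increase the error, and the error is always at most two. Taking expectations and using (3) completes the proof. ∎

### A.2 Pairs on one server

The next argument adapts [S, Lemmas 2–3].

**Lemma 2 (Within-server statistic).** Algorithm 1 is $(\epsilon,0)$-private. If $n\ge2$ and $r\ge\max(r_{\rm lin},r_{\rm in})$, it satisfies (3) in $\mathcal E_{\rm sep}$.

*Proof.* Write $\Phi(O,O')=(A-A')H(O)$, so that $|\Phi|\le1$. A cell with $s$ records has a contribution $S$ with $|S|\le s$. For $s\ge2$, inserting a record $O$ changes it by
$$\frac1s\sum_t\{\Phi(O_t,O)+\Phi(O,O_t)\}-\frac Ss,$$
which is at most $3$ in absolute value. The change is at most $2$ for $s=1$ and zero for $s=0$. A replacement is a deletion followed by an insertion. The published vector thus has $\ell_1$-sensitivity at most $6q$, which proves privacy.

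Let $\pi=P_i(X\in C)\asymp p$. Conditioning on which records fall in $C$ gives
$$ES_{i,C}(H)=E[s1\{s\ge2\}]\operatorname{Cov}_C(A,H)=n\pi\{1-(1-\pi)^{n-1}\}\operatorname{Cov}_C(A,H).$$
For $n\ge2$ the coefficient is $\asymp np\min\{1,np\}$. Hence $E\hat\Psi$ has the form $\Psi$ of Lemma 1.

Resampling a record changes a block sum by at most $6$. It does so only if the old or new record lies in the block and shares its cell with another record. That event has probability $\lesssim u:=w\min\{1,np\}$. By the Efron–Stein inequality, each server's block sum has variance $\lesssim nu$. Each coefficient of $\hat\Psi$ therefore has variance of order at most
$$\frac{Nu+m\epsilon^{-2}}{(Nu)^2}\asymp\frac1{I(u)}=\max\Big\{\frac1{I(w)},\frac1{I(nwp)}\Big\}\lesssim r^2,$$
by (2). Chebyshev's inequality completes (3). ∎

### A.3 Pairs on different servers

In this subsection the common law lies in $\mathcal P^\circ$, $m\ge2$, and $r\ge\max(r_{\rm lin},r_{\rm cr})$.

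Put $u_F(x)=f(x)E[F\mid X=x]$, and let $\bar u_{F,C}$ be its Lebesgue average over $C$. For $C$ of depth $l<k$, put
$$\Delta_C(F)=p_l^{-1}E[F\psi_C(X)].$$
This is half the difference between the averages of $u_F$ over the two children. Apply the identity $\frac12\{(a+a')(b+b')+(a-a')(b-b')\}=ab+a'b'$ at each bisection. It gives
$$\Gamma_Q(F,H):=2^{-k}\sum_{C\subset Q\text{ finest}}\bar u_{F,C}\bar u_{H,C}=\bar u_{F,Q}\bar u_{H,Q}+\sum_{l<k}2^{-l}\sum_{C\subset Q\text{ of depth }l}\Delta_C(F)\Delta_C(H).\tag{4}$$
Since $\bar u_{F,C}=\bar u_{1,C}E[F\mid X\in C]$, the map $\Gamma_Q(AR_\vartheta,1)-\Gamma_Q(A,R_\vartheta)$ is $\Psi_Q(\vartheta)$ with weights $\bar u_{1,C}^2\in[1/4,9/4]$.

Let $\bar\Delta_l(F)$ be the maximum of $|\Delta_C(F)|$ over cells of depth $l$. The contrast is Hölder of order $\gamma\wedge1\ge\alpha\vee\beta$. Thus
$$
\begin{gathered}
\bar\Delta_l(1)\lesssim\delta_l^{\alpha\vee\beta},\qquad \bar\Delta_l(A)\lesssim\delta_l^\alpha,\qquad \bar\Delta_l(Y)+\bar\Delta_l(AY)\lesssim\delta_l^{\alpha\wedge\beta},\\
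\bar\Delta_l(Az_\kappa)\lesssim\delta_l^\alpha+\delta_l/h,\qquad \bar\Delta_l(R_{\vartheta^*})\lesssim\delta_l^\beta .
\end{gathered}\tag{5}
$$
The last bound uses $u_{R_{\vartheta^*}}=f\mu_0+O(r)$ and $r\lesssim\delta_l^\beta$. In particular, $\bar\Delta_l(F)\lesssim2^{-l(\alpha\wedge\beta)/d}$ for every $F\in\mathcal F$.

**Lemma 3 (Relative bias of clipping).** If $C_0$ is large enough, then for $F\in\mathcal F$ and $C$ of depth $l<k$,
$$|ET_C(F)-\Delta_C(F)|\lesssim8^{-(k-l)}|\Delta_C(F)|.$$

*Proof.* The summands $\tilde F_t\psi_C(X_t)$ are independent and take values in $\{-1,0,1\}$. The values $\pm1$ have probabilities $(\pi\pm y)/2$, where $\pi\le3p_l/2$ and $y=p_l\Delta_C(F)$. Hold $\pi$ fixed and vary $y$ between $0$ and this value. At $y=0$ the clipped statistic has mean zero by symmetry.

Put $x=1/(N_1p_l)$, and let $W$ be $\hat\Delta_C(F)$ with one summand omitted. Differentiating the product law gives
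$$\frac d{dy}E_yT_C(F)=\frac{N_1}2E_y[\operatorname{clip}(W+x)-\operatorname{clip}(W-x)].$$
The bracket lies in $[0,2x]$ and equals $2x$ when $|W|\le\Theta_l-x$. So the derivative differs from $1/p_l$ by at most $p_l^{-1}\Pr_y(|W|>\Theta_l-x)$. It suffices to bound this probability by a multiple of $8^{-(k-l)}$.

Let $b=6q(k-l)^2/\epsilon\ge1$ and $v^2=Np_l+mb^2$. The variable $(W-E_yW)/x$ is a sum of independent centered terms. The record terms are bounded by $2$ and have total variance $\lesssim Np_l$. The others are at most $m$ Laplace variables of scale $b$. Its log moment generating function at $\lambda$ is therefore $\lesssim\lambda^2v^2$ for $|\lambda|\le1/(2b)$.

Take $\lambda=\pm1/(2v)$ and note that $x\le xv\lesssim\sigma_l$. This yields
$$\Pr_y(|W-E_yW|>s\sigma_l)\lesssim e^{-cs}\qquad(s>0).$$
Also $|E_yW|\le|\Delta_C(F)|\lesssim2^{-l(\alpha\wedge\beta)/d}$. For large $C_0$ we thus have $\Theta_l-x-|E_yW|\ge C_0(k-l)\sigma_l/2$. Taking $cC_0/2\ge\log8$ finishes the proof. ∎

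**Lemma 4 (Private inner products).** Let $F\in\mathcal F$, and let $H$ be a linear combination of members of $\mathcal F$ with bounded coefficients. Then
$$|E\hat\Gamma_Q(F,H)-\Gamma_Q(F,H)|\lesssim\sum_{l<k}8^{-(k-l)}\bar\Delta_l(F)\bar\Delta_l(H).$$
The standard deviation of $\hat\Gamma_Q(F,H)$ is $\lesssim\sqrt r$. It is $\lesssim r$ if $\bar\Delta_l(H)\lesssim\delta_l^{s}$ for all $l<k$, where $s=(\alpha+\beta)/2$.

*Proof.* **1. Mean.** The factors $\hat u_Q(F)$ and $\hat u'_Q(H)$ are independent and unbiased for $\bar u_{F,Q}$ and $\bar u_{H,Q}$. Given the first round, $\hat d_Q(F,H)$ has mean
$$\sum_{l<k}2^{-l}\sum_{C\subset Q\text{ of depth }l}T_C(F)\Delta_C(H).\tag{6}$$
The bias bound follows from (4) and Lemma 3.

**2. Block means and second-round variation.** Each of the two factors has bounded mean and variance $\lesssim1/I(w)\lesssim r^2$. Their product therefore has variance $\lesssim r^2$.

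Since $I(p_l)\ge2^{k-l}I(p)$, summing the thresholds gives $\Theta\lesssim1+I(p)^{-1/2}$. By (2), the conditional variance of $\hat d_Q(F,H)$ is of order at most
$$\frac{\Theta^2}{I(w)}\lesssim\frac1{I(w)}+\frac1{I(w)I(p)}\lesssim r^2 .$$

**3. First-round variation.** Consider the inner sum at depth $l$ in (6). Clipping is $1$-Lipschitz. Resampling a record and its bit changes the sum by at most $2\bar\Delta_l(H)/(N_1p_l)$, and changes it at all with probability $\lesssim w=2^lp_l$. The sum is also Lipschitz in each Laplace variable, with constant $\bar\Delta_l(H)/(N_1p_l)$. The Efron–Stein inequality bounds its variance by a multiple of $2^l\sigma_l^2\bar\Delta_l(H)^2$.

Put $y=(mn^2w^2\epsilon^2)^{-1/2}$. Then $2^lI(p_l)=\min\{Nw,y^{-2}2^{-l}\}$, and both $(Nw)^{-1/2}$ and $y$ are $\lesssim r$. Hence the standard deviation of (6) is of order at most
$$\sum_{l<k}(k-l)^2\,\bar\Delta_l(H)\,(r+y2^{l/2}).\tag{7}$$
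Moreover $1\lesssim r^2I(w)I(p)\le r^2y^{-4}4^{-k}$, so
$$y2^{k/2}\lesssim\sqrt r .$$
Since $k\lesssim1+\log(1/r)$ and $\bar\Delta_l(H)\lesssim1$, expression (7) is $\lesssim k^3r+\sqrt r\lesssim\sqrt r$.

Now suppose $\bar\Delta_l(H)\lesssim\delta_l^s\asymp h^s2^{-ls/d}$. The terms containing $r$ sum to $\lesssim k^3h^sr\lesssim r$. If $s\ge d/2$, the terms containing $y$ sum to $\lesssim k^3h^sy\lesssim r$. If $s<d/2$, they decay geometrically away from $l=k$, and sum to $\lesssim\delta^sy2^{k/2}\lesssim r$ because $\delta^s\asymp\sqrt r$. ∎

**Lemma 5 (Cross-server statistic).** Algorithm 2 is $(\epsilon,0)$-private. Under the conditions of this subsection, it satisfies (3) if $r_0$ is small enough.

*Proof.* Generate the bits from uniform seeds, and condition on those seeds. For each $F$, replacing a first-round record changes the block sums, and the sums at each depth, by at most $2$ in $\ell_1$. The total privacy loss is at most $(\epsilon/3)(1+\sum_{j\ge1}j^{-2})<\epsilon$. For that record, the second round is postprocessing. Replacing a second-round record affects only its own server's message. Since $|W_F|\le\Theta$, each of the two kinds of sums costs at most $\epsilon/2$.

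Expand $\hat\Psi_Q(\vartheta^*)$ in the first argument of $\hat\Gamma_Q$. This gives boundedly many terms $c_F\hat\Gamma_Q(F,H)$ with $F\in\mathcal F$ and $|c_F|\lesssim1$. The second argument is $1$, or $R_{\vartheta^*}$ when $\alpha\le\beta$, or $A$ when $\alpha>\beta$. In every case (5) gives
$$\bar\Delta_l(H)\lesssim\delta_l^{\alpha\vee\beta},\qquad |c_F|\bar\Delta_l(F)\lesssim\delta_l^{\alpha\wedge\beta}.$$
Here the term $\delta_l/h$ is absorbed by $|\vartheta^*_\kappa|\lesssim h$ for $\kappa\ne0$.

By Lemma 4, each term has standard deviation $\lesssim r$. Since $\delta_l^{\alpha+\beta}\lesssim4^{k-l}\delta^{\alpha+\beta}$, its bias is $\lesssim\sum_l8^{-(k-l)}\delta_l^{\alpha+\beta}\lesssim r$. This proves the first part of (3).

Each entry of $\hat M$ is a difference of two estimates $\hat\Gamma_Q$, and each of these has $1$ or $A$ as one argument. Its bias is therefore $\lesssim h^\alpha$, and its variance is $\lesssim r$. For small $r_0$ the matrix bias is at most $c_1/4$. Chebyshev's inequality gives the second part of (3). ∎

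## B Lower-bound experiments and interactive contraction

Fix an $(\epsilon,\eta)$-private protocol with transcript $Z$.

### B.1 Single records and pairs on one server

If the datasets $D_i$ are independent, they remain independent given $Z$. To see this, suppose the pairs consisting of a dataset and its private seed are independent given the current transcript. The next message is a function of one pair, so conditioning on it changes only that factor. Induction proves the claim.

Consequently, for bounded centered functions $W_i$ of $D_i$,
$$\Big\|E\Big[\sum_iW_i\Bigm|Z\Big]\Big\|_2^2=\sum_i\|E[W_i\mid Z]\|_2^2,\tag{8}$$
because each cross term equals $E[W_iW_{i'}]=0$.

**Lemma 6 (Contraction within servers).** Let the records be independent, and let $\eta\le\epsilon^2u$.

- **(a)** If the variables $\xi_t(O_t)$ are centered, $|\xi_t|\lesssim1$ and $\Pr(\xi_t\ne0)\lesssim u$, then $\|E[\sum_t\xi_t(O_t)\mid Z]\|_2^2\lesssim I(u)$.
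- **(b)** Suppose records are identically distributed within each server. Let $\Phi_i(O,O')$ be centered in each argument under the law of server $i$, with $|\Phi_i|\lesssim1$ and $\Pr(\Phi_i\ne0)\lesssim u$. Let $W$ sum $\Phi_i(O_t,O_{t'})$ over all servers $i$ and all distinct records $t,t'$ of that server. Then $\|E[W\mid Z]\|_2^2\lesssim I(nu)$.

*Proof.* Suppose $D,D'$ differ in at most two records. Applying privacy twice gives parameters $(2\epsilon,4\eta)$ in both directions. Integrate over the level sets of the positive and negative parts of a bounded function $v$ of the transcript. Since $e^{2\epsilon}-1\le7\epsilon$,
$$|E_Dv-E_{D'}v|\le7\epsilon E_{D'}|v|+8\eta\|v\|_\infty.\tag{9}$$

Let $W_i$ be the part of the sum belonging to server $i$. It has at most $J$ terms, where $J=n$ in (a) and $J=n^2$ in (b). Put $v=E[W_i\mid Z]$, choosing a version with $|v|\lesssim J$ everywhere.

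For one term $\xi$, form $D'$ by resampling the records on which $\xi$ depends. Then $D'$ has the law of $D$ and is independent of $\xi$. By (9),
$$E[\xi v(Z)]=E[\xi(E_Dv-E_{D'}v)]\lesssim u(\epsilon\|v\|_2+\eta J).$$
Summing over terms gives $\|v\|_2^2\lesssim Ju\epsilon\|v\|_2+\eta J^2u$. Hence $\|v\|_2^2\lesssim(Ju\epsilon)^2$.

Also $\|v\|_2^2\le EW_i^2\lesssim Ju$, because terms on different sets of records are orthogonal. Take the smaller bound and apply (8). ∎

### B.2 Pairs on different servers

**Lemma 7 (Contraction across servers).** Let all records be independent with a common law and uniform covariate. Let $0<p\le w$ and $\eta\le\epsilon^2p$. Let $S_1,\dots,S_J$ be disjoint covariate sets, each of volume $\lesssim p$, with $J\lesssim w/p$ and total volume at most $1/2$.

Suppose the functions $\xi_j,\zeta_j$ are bounded by a constant, vanish unless $X\in S_j$, and have conditional mean zero given $X$. Let $W$ sum $\xi_j(O_t)\zeta_j(O_{t'})$ over $j$ and over ordered pairs of records on different servers. Then
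$$E\big|E[W\mid Z]\big|\lesssim\sqrt{I(w)I(p)}.$$

*Proof.* **1. Two groups.** Assign each server independently to group 1 or group 2 with equal probabilities. Put
$$\Xi_j=\sum_{t\text{ in group }1}\xi_j(O_t),\qquad \Upsilon_j=\sum_{t\text{ in group }2}\zeta_j(O_t),\qquad W'=\sum_j\Xi_j\Upsilon_j .$$
The average of $4W'$ over assignments is $W$. It therefore suffices to treat $W'$ for a fixed assignment. The data of the two groups are independent given $Z$.

**2. The case $nw\epsilon^2\le1$.** We have $E[W'\mid Z]=\sum_jE[\Xi_j\mid Z]E[\Upsilon_j\mid Z]$. By Cauchy–Schwarz and Lemma 6(a), its mean absolute value is $\lesssim(w/p)I(p)$. In this case $I(w)=(w/p)^2I(p)$, so the claim follows.

In the remaining steps $nw\epsilon^2>1$, so $I(w)=Nw$.

**3. Conditioning in opposite orders.** Let $\mathcal A_j$ reveal the labels and values of the group-1 records with covariates in $S_1\cup\dots\cup S_{j-1}$. Let $\mathcal B_j$ do the same for the group-2 records in $S_{j+1}\cup\dots\cup S_J$. Define
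$$\bar\Xi_j=E[\Xi_j\mid Z,\mathcal A_j],\qquad \bar\Upsilon_j=E[\Upsilon_j\mid Z,\mathcal B_j],\qquad \Pi_j=(\Xi_j-\bar\Xi_j)(\Upsilon_j-\bar\Upsilon_j).$$

Write $E_Z$ for expectation given $Z$, which factors over the two groups. Then $E_Z\Pi_j=0$. For $l<j$, the variable $\Xi_l-\bar\Xi_l$ is $(Z,\mathcal A_j)$-measurable, so $E_Z[\Pi_j\Pi_l]=0$. Next,
$$E_Z[\Pi_j\Xi_l\Upsilon_l]=E_Z[(\Xi_j-\bar\Xi_j)\Xi_l]\;E_Z[(\Upsilon_j-\bar\Upsilon_j)\Upsilon_l].$$
The first factor vanishes for $l<j$, and the second vanishes for $l>j$. For $l=j$ the product is $E_Z\Pi_j^2$. Thus $E[\Pi_jW']=E\Pi_j^2$, and Bessel's inequality gives
$$EW'^2\ge\|E_ZW'\|_2^2+\sum_jE\Pi_j^2 .$$

Disjointness and centering give $E[\Xi_j\Xi_l]=0$ for $j\ne l$. Hence $EW'^2=\sum_jE[\Xi_j^2\Upsilon_j^2]$. Moreover,
$$
\begin{aligned}
E_Z\Pi_j^2&=(E_Z\Xi_j^2-E_Z\bar\Xi_j^2)(E_Z\Upsilon_j^2-E_Z\bar\Upsilon_j^2)\\
&\ge E_Z\big[\Xi_j^2\Upsilon_j^2-\bar\Xi_j^2\Upsilon_j^2-\Xi_j^2\bar\Upsilon_j^2\big].
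\end{aligned}
$$
The leading terms cancel, leaving
$$\|E_ZW'\|_2^2\le\sum_j\Big(E[\bar\Xi_j^2\Upsilon_j^2]+E[\Xi_j^2\bar\Upsilon_j^2]\Big).\tag{10}$$

**4. Applying privacy.** Let $D^{(2)}$ be all the data of group 2. Conditional independence gives $\bar\Xi_j=E[\Xi_j\mid Z,\mathcal A_j,D^{(2)}]$.

Given $(\mathcal A_j,D^{(2)})$, the records are still independent. Some are fixed, and these do not contribute to $\Xi_j$. The others are conditioned to avoid a covariate set of volume at most $1/2$. For them, $\xi_j$ remains centered and is nonzero with probability $\lesssim p$. Lemma 6(a), applied under this conditional law, gives
$$E[\bar\Xi_j^2\mid\mathcal A_j,D^{(2)}]\lesssim I(p).$$

Hence $E[\bar\Xi_j^2\Upsilon_j^2]\lesssim I(p)E\Upsilon_j^2\lesssim I(p)Np$. The other term in (10) is symmetric. Summing over $j$ yields $\|E_ZW'\|_2^2\lesssim NwI(p)=I(w)I(p)$. ∎

### B.3 The alternatives

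Fix $r\in(0,1]$ and a small constant $c_*\in(0,1]$. Implicit constants in this subsection do not depend on $c_*$. For the lower bounds, set
$$h=\tfrac14r^{1/\gamma},\quad \delta=\tfrac14r^{1/(\alpha+\beta)}\le h,\quad w=r^G,\quad p=r^B,\quad a=c_*\delta^\alpha,\quad b=c_*\delta^\beta .$$
Then $ab\asymp c_*^2r$.

Fix a smooth function $\chi_0$ supported in $(-1,1)^d$, with $0\le\chi_0\le1$ and $\chi_0(0)=1$. Put $\chi(x)=\chi_0((x-x_0)/h)$. For $j\in\mathbb Z^d$, let
$$\varphi_j(x)=\prod_{l=1}^d\varphi(x_l/\delta-j_l),\qquad \varphi(y)=\cos(\pi y/2)1\{|y|\le1\}.$$
Then $\sum_j\varphi_j^2=1$, and at most $2^d$ terms are nonzero at any point.

Retain the indices for which $S_j=\{\chi\varphi_j\ne0\}$ is nonempty. There are $\lesssim w/p$ of them, and each $S_j$ has volume $\lesssim p$. Within each parity class of $j$, these sets are disjoint and have total volume at most $(2h)^d\le1/2$.

Let $g=(g_j)$ have independent coordinates uniform on $[-1,1]$. Put
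$$s_g=\chi\sum_jg_j\varphi_j,\qquad \nu=E_gs_g^2=\chi^2/3,\qquad \tau_1=-\frac{ab\,\nu}{1-a^2\nu}.$$
Write $U=2A-1$ and $V=2Y-1$. Densities are taken relative to a uniform covariate with independent fair marks $U,V$.

**Definition 6 (Pair and direct families).** The pair family has alternative density
$$\ell_g^1=(1+aUs_g)\big(1+V\{bs_g+\tau_1(U-as_g)\}\big)=1+aUs_g+bVs_g+UV\,\frac{ab(s_g^2-\nu)}{1-a^2\nu}.$$
Its null density is $\ell_g^0=1+aUs_g$ if $a\ge b$, and $\ell_g^0=1+bVs_g$ otherwise. In the shared version, all servers use one draw of $g$. In the separate version, they use independent draws.

The direct family has $\ell^0=1$ and $\ell^1=1+c_*r\chi V(1+U)$.

**Lemma 8 (Model membership).** For small $c_*$, all these laws lie in $\mathcal P^\circ$, and all densities are at least $1/2$. The null contrast is zero. The alternative contrast does not depend on $g$ and satisfies $|\theta|\gtrsim c_*^2r$.

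*Proof.* The covariate is uniform in every case. Under $\ell_g^1$, the factored form gives
$$e=\tfrac12(1+as_g),\qquad \mu_0=\tfrac12\{1+bs_g-\tau_1(1+as_g)\},\qquad \tau=\tau_1 .$$

The function $s_g$ is bounded by $2^d$ and has Lipschitz constant $\lesssim1/\delta$. Thus $\mu_0-1/2$ is $O(b)$ with Lipschitz constant $O(b/\delta)$, so its $\beta$-Hölder constant is $\lesssim b\delta^{-\beta}=c_*$. The same argument treats $e$ and the null laws.

The contrast $\tau_1$ is $ab$ times a function of $(x-x_0)/h$ whose derivatives of each order are uniformly bounded. It therefore lies in a $\gamma$-Hölder ball of radius $\lesssim abh^{-\gamma}\lesssim c_*^2$. Also $|\tau_1(x_0)|\ge ab/3$.

The direct alternative has $e=\mu_0=1/2$ and $\tau=c_*r\chi$, with Hölder radius $\lesssim c_*$. All perturbations are $O(c_*)$, which gives overlap and the lower bound on the densities. ∎

**Lemma 9 (Transcript comparison).** Let $d_{\rm TV}$ be the total variation distance between the null and alternative transcript laws, averaged over the prior.

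- For the direct family with $\eta\le\epsilon^2w$, $\ d_{\rm TV}\lesssim c_*r\sqrt{I(w)}$.
- For the separate pair family with $\eta\le\epsilon^2wp$, $\ d_{\rm TV}\lesssim c_*^2r\sqrt{I(nwp)}$.
- For the shared pair family with $\eta\le\epsilon^2wp$, $\ d_{\rm TV}\lesssim c_*^2r\big\{\sqrt{I(nwp)}+\sqrt{I(w)I(p)}\big\}$.

*Proof.* Set $\ell^\lambda=(1-\lambda)\ell^0+\lambda\ell^1$ for $0\le\lambda\le1$. Let $\mathbb Q^\lambda$ be the resulting transcript law, averaged over the prior. We bound $|\frac d{d\lambda}\mathbb Q^\lambda(E)|$ uniformly in $\lambda$ and the event $E$. The likelihoods are polynomials in $(\lambda,g)$ with bounded coefficients, which justifies the differentiation below.

**1. Direct family.** The derivative is
$$E_\lambda\Big[1_E(Z)\sum_t\frac{\ell^1-\ell^0}{\ell^\lambda}(O_t)\Big].$$
The summands are centered, are $O(c_*r)$, and are nonzero with probability $\lesssim w$. Lemma 6(a) gives the first bound.

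**2. A divergence representation.** For the pair family, let $U'=V$ if $a\ge b$, and $U'=U$ otherwise. Define
$$\Lambda_j=(1-g_j^2)\chi\varphi_j\bigg[\frac{(a\wedge b)U'}2+\frac{UV\,ab\,\chi}{1-a^2\nu}\Big(\frac{g_j\varphi_j}3+\frac12\sum_{j'\ne j}g_{j'}\varphi_{j'}\Big)\bigg].$$
Write $\partial_j=\partial/\partial g_j$. We have $-\partial_j\{(1-g_j^2)/2\}=g_j$ and $-\partial_j\{g_j(1-g_j^2)/3\}=g_j^2-1/3$. Together with $\sum_j\chi^2\varphi_j^2=3\nu$, these give
$$\ell_g^1-\ell_g^0=-\sum_j\partial_j\Lambda_j .$$
Each $\Lambda_j$ vanishes at $g_j=\pm1$.

**3. Reduction to pairs.** In the shared version, integration by parts in $g_j$, as in Stein's method, yields
$$
\begin{aligned}
\frac d{d\lambda}E_g\prod_t\ell_g^\lambda(O_t)
&=\sum_t\sum_jE_g\Big[\Lambda_j(O_t)\,\partial_j\prod_{t'\ne t}\ell_g^\lambda(O_{t'})\Big]\\
&=ab\,E_g\Big[\prod_t\ell_g^\lambda(O_t)\ \sum_j\sum_{t\ne t'}\xi_j(O_t)\zeta_j(O_{t'})\Big],
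\end{aligned}
$$
where
$$\xi_j=\frac{\Lambda_j}{(a\wedge b)\,\ell_g^\lambda},\qquad \zeta_j=\frac{\partial_j\ell_g^\lambda}{(a\vee b)\,\ell_g^\lambda}.$$
These functions are bounded by a constant and vanish unless $X\in S_j$. Their numerators average to zero over fair marks. So both have conditional mean zero given $X$ under $\ell_g^\lambda$.

Let $W=\sum_j\sum_{t\ne t'}\xi_j(O_t)\zeta_j(O_{t'})$. Integrating the identity against $\Pr(Z\in E\mid D)$ gives
$$\Big|\frac d{d\lambda}\mathbb Q^\lambda(E)\Big|\le ab\,\sup_gE_{\lambda,g}\big|E_{\lambda,g}[W\mid Z]\big|.$$
For fixed $(\lambda,g)$ the records are independent, so the contraction lemmas apply.

**4. The two kinds of pairs.** The kernel $\sum_j\xi_j(O)\zeta_j(O')$ is bounded and centered in each argument. It is nonzero with probability at most $\sum_j\mathrm{Leb}(S_j)^2\lesssim wp$. By Lemma 6(b), pairs on one server contribute $\lesssim\sqrt{I(nwp)}$. By Lemma 7, applied to each of the $2^d$ parity classes, the other pairs contribute $\lesssim\sqrt{I(w)I(p)}$. This proves the third bound.

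In the separate version, the integration by parts for record $t$ uses only its own server's copy of $g$. Only pairs on one server then appear, and Lemma 6(b) gives the second bound. ∎

## C Testing reductions and matching lower bounds

**Lemma 10 (Testing priors).** Let $\eta\le\epsilon^2/N^2$, and let $(\mathcal E,r)$ be $(\mathcal E_{\rm sep},r_{\rm sep})$ or $(\mathcal E^\circ_{\rm com},r_{\rm com})$. There are two priors on $\mathcal E$ with uniform covariates and constant targets $0$ and $\theta_1$, where $|\theta_1|\gtrsim r$. Under every $(\epsilon,\eta)$-private protocol, their transcript laws are within total variation $1/4$.

*Proof.* Suppose first that $r=\min\{1,r_{\rm lin}\}$, and use the direct family. By (2), $r^2I(w)\le1$. Either $w=1$, or $1=r^2I(w)\le Nw$. In both cases $\eta\le\epsilon^2w$, so Lemma 9 gives $d_{\rm TV}\lesssim c_*$.

Otherwise $r=\min\{1,r_{\rm in}\}$ in $\mathcal E_{\rm sep}$, and $r=\min\{1,r_{\rm in},r_{\rm cr}\}$ in $\mathcal E^\circ_{\rm com}$. Use the separate and shared pair families respectively. By (2), $r^2I(nwp)\le1$. In the shared case also $r^2I(w)I(p)\le1$.

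If $r<1$, one of these inequalities is an equality. Both $I(nwp)$ and $I(w)I(p)$ are at most $N^2wp$, so $wp\ge N^{-2}$. This also holds when $r=1$. Thus $\eta\le\epsilon^2wp$, and Lemma 9 gives $d_{\rm TV}\lesssim c_*^2$.

Choose $c_*$ small. Lemma 8 supplies membership and separation. ∎

The remaining reductions are those of [S]. Let $\mathbb Q^0,\mathbb Q^1$ be the two transcript laws. The events $\{|\hat T|\ge|\theta_1|/2\}$ and $\{|\hat T-\theta_1|\ge|\theta_1|/2\}$ cover the transcript space. Their probabilities under $\mathbb Q^0$ and $\mathbb Q^1$ respectively therefore sum to at least $3/4$. Hence
$$\mathcal R(\mathcal E)\ge\tfrac3{16}|\theta_1|\gtrsim r.\tag{11}$$

Under $\mathbb Q^0$, an honest interval contains $0$ with probability at least $9/10$. It contains $\theta_1$ with probability at least $9/10-1/4$. It thus contains both with probability at least $11/20$, and connectedness gives
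$$\mathcal H(\mathcal E)\ge\tfrac{11}{20}|\theta_1|\gtrsim r.\tag{12}$$

## D Verification note

The proofs have not been machine-checked. Beyond elementary probability and analysis, they use two published results.

The first is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $W$ is a square-integrable function of independent variables and $W^{(t)}$ resamples the $t$-th one, then $\operatorname{Var}W\le\frac12\sum_tE(W-W^{(t)})^2$.

The second is the Laplace mechanism with composition and postprocessing (Dwork and Roth, 2014). Adding independent $\mathrm{Lap}(b)$ noise to a vector of $\ell_1$-sensitivity $s$ is $(s/b,0)$-private. Privacy losses add across releases and do not increase under postprocessing.

## E Proofs of the main results

*Proof of Theorem 1.* If $r>r_0$, no data are used and the error is at most $1\le r/r_0$. If $r\le r_0$, Lemmas 2 and 5 give privacy and condition (3), and Lemma 1 gives the risk bound. Choose $C_1$ to cover both cases. Markov's inequality and $\theta\in[-1,1]$ give the coverage. The length bound holds by construction. ∎

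*Proof of Proposition 1.* **1.** Since $r_{\rm com}\le r_{\rm sep}\le1$, assume $r=r_{\rm com}<1$. Put $w=r^G$ and $p=r^B$. We must show that $r\ge r_{\rm in}$, and may assume that $r\ge\max(r_{\rm lin},r_{\rm cr})$.

If $np\ge1$, then $I(nwp)\ge I(w)\ge r^{-2}$. If $np<1$, then
$$r^{-2}\le I(w)I(p)\le m\epsilon^2\min\{np\cdot mn^2wp,\ m(n^2wp\epsilon)^2\}\le I(nwp).$$
In both cases (2) gives $r\ge r_{\rm in}$. Substituting $m=1$ and $(G,B)=(1,5)$ gives (1), since $n^{-1/3}\le n^{-1/4}$.

**2.** If $n=1$ and $m\epsilon^2\le1$, both sides equal one. Otherwise, use $I(u)=m\epsilon^2u^2$ for $u\le1$. This gives
$$I(w)I(p)=m\epsilon^2I(wp)\ge I(wp).\tag{13}$$
So for $r\le1$, the condition $r\ge r_{\rm in}$ implies $r\ge r_{\rm cr}$. Solving the first and third conditions in (2) gives the formula.

**3.** The second term of $r_{\rm lin}$ shows that $mn^2\epsilon^2\to\infty$ is necessary. Each of $(mn)^2$, $mn^2$ and $mn^4\epsilon^2$ is at least $mn^2\epsilon^2$. The condition therefore implies $r_{\rm com}\le r_{\rm sep}\to0$.

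**4.** The exponents of $1/N$ in $r_{\rm lin}$, $r_{\rm in}$ and $r_{\rm cr}$ are
$$\min\Big\{\frac13,\frac{2-x}4\Big\},\qquad \min\Big\{\frac{2-x}8,\frac{4-3x}{14}\Big\},\qquad \min\Big\{\frac14,\frac{3-x}{13},\frac{2-x}7\Big\}.$$
The first is at least $1/4$, and the others are at most $1/4$. The lines $(2-x)/8$, $(4-3x)/14$ and $(3-x)/13$ all meet at $x=2/5$. The last of these meets $(2-x)/7$ at $x=5/6$. Comparing slopes gives the table. ∎

*Proof of Theorems 2 and 3.* The lower bounds in (a) and (b) are (11) and (12), whose priors have uniform covariates. The upper bounds in (a) are the first case of Theorem 1.

For the upper bounds in (b), constant outputs suffice if $r_{\rm com}=1$. Otherwise $r_{\rm lin}<1$, so $mn^2\epsilon^2>1$. There are three cases.

- If $m,n\ge2$, use the protocol of Theorem 1 with the smaller target accuracy. That accuracy is $r_{\rm com}$.
- If $m=1$, then $n\ge2$, and Proposition 1 gives $r_{\rm sep}=r_{\rm com}$. Use Algorithm 1.
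- If $n=1$, then $m\epsilon^2>1$ and $m\ge2$. By (13) and (2), $r_{\rm com}=\max(r_{\rm lin},r_{\rm cr})$. Use Algorithm 2.

Part (c) follows from $\mathcal E^\circ_{\rm com}\subset\mathcal E_{\rm com}\subset\mathcal E_{\rm sep}$ and Proposition 1. ∎

## References

[S] The source paper: manuscript on pure differentially private pointwise treatment-effect estimation and honest intervals. The available copy gives no title or authors.

Acharya, J., Canonne, C., Liu, Y., Sun, Z., and Tyagi, H. (2022). Interactive inference under information constraints. *IEEE Transactions on Information Theory*. arXiv:2007.10976.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*. arXiv:1506.07216.

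Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics*. arXiv:2003.04773.

Cai, T. T., Chakraborty, A., and Vuursteen, L. (2024a). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.

Cai, T. T., Chakraborty, A., and Vuursteen, L. (2024b). Federated nonparametric hypothesis testing with differential privacy constraints: optimal rates and adaptive tests. arXiv:2406.06749.

Duchi, J., and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*. arXiv:1902.00582.

Dwork, C., and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.

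Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Liu, S., and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Niu, F., Nori, H., Quistorff, B., Caruana, R., Ngwe, D., and Kannan, A. (2022). Differentially private estimation of heterogeneous causal effects. *CLeaR*.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Schröder, M., Melnychuk, V., and Feuerriegel, S. (2025). Differentially private learners for heterogeneous treatment effects. *ICLR*.
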